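# Exact Learning of Horn Formulas from a Teacher Who Knows Its Own Blind Spots

Claude

*Autonomous unpublished manuscript*

## Abstract

We study exact learning with equivalence and membership queries when a random set of the membership answers is permanently missing or wrong. The classical version of this model, due to Angluin and Slonim, requires counterexamples to be chosen without knowledge of the faults that the learner has not yet seen. We remove this requirement. We prove that Horn formulas, and hence monotone DNF formulas, are exactly learnable in expected polynomial time even if the teacher inspects its whole table of faulty answers before choosing counterexamples. The fault rates may be unknown and may vary between points, and the answers need only an inverse-polynomial bias toward the truth. The learner uses the teacher's counterexamples to generate new ones from families whose descriptions are too short for the teacher to steer them toward its faults.

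## 1. Introduction

We consider a learner who must identify an unknown Horn formula by questioning a teacher. The learner may ask whether an assignment satisfies the formula, and it may propose a formula and receive a counterexample. With a perfect teacher, this takes polynomial time [3]. Angluin and Slonim [5] introduced *randomly fallible* teachers, whose answers to a random set of membership queries are missing. The faults are persistent, so repeating a query does not help.

In their model, counterexamples come from an *on-line* adversary, who sees the past interaction but not the answers to queries that have not been asked. This restriction is hard to justify when one source handles both kinds of query, as in the following examples.

*Knowledge acquisition:* An expert judges cases and refutes proposed rules. The counterexamples that come to her mind depend on what she knows, and so do the cases she cannot judge.

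*Rule extraction:* Horn rules can be extracted by querying a trained model [8]. Counterexamples found by probing that model, or taken from its training data, are correlated with its mistakes.

In this paper, we ask whether efficient learning survives an *off-line* adversary, who knows every fault in advance. Against an on-line adversary, each new query is an independent coin toss that favors the truth. An off-line adversary takes this away, because it can use the $n$ bits of each counterexample to direct the learner's next queries toward faults. The number of answers it can spoil grows with the number of counterexamples, so they cannot be treated as a fixed budget of errors.

We show that the answer is yes. Our algorithm exactly learns any Horn formula with $m$ clauses on $n$ variables in expected time polynomial in $n$, $m$ and $1/\gamma$, where $\gamma$ is the bias of an answer toward the truth. It handles omissions and two-sided errors together, at unknown rates that depend on the point. It also tolerates $\ell$ further malicious answers at a cost polynomial in $\ell$. To our knowledge, no published polynomial-time algorithm learns Horn formulas from a randomly fallible teacher, or monotone DNF under two-sided persistent errors, even against the on-line adversary.

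The algorithm has two subroutines. The first takes any collection of assignments of which many violate the target, and lists clauses that include a correct one violated by many of them. The second produces new counterexamples without consulting the equivalence oracle. Both rely only on two deterministic properties of the answer table. A random table has these properties with high probability, and when it does, the teacher's choice of counterexamples no longer matters.

## 2. Related Work

With a perfect teacher, monotone DNF was learned in [2] and Horn formulas in [3]. Angluin and Slonim [5] learned monotone DNF when a constant fraction of the answers is missing, and they also handled some one-sided errors. Bshouty and Eiron [9] allowed the fraction of answered queries to be inverse polynomial. They observed that a superpolynomially small fraction cannot be handled efficiently unless DNF is learnable from equivalence queries alone. Missing answers have also been studied for $k$-term DNF [14] and regular sets [10].

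Persistent wrong answers have mostly been studied under particular input distributions, for example in [13, 16]. Our result is exact and involves no input distribution.

Another line of work lets an adversary choose the faulty answers and allows time polynomial in their number [4]. Bisht, Bshouty and Khoury [6] showed that every efficiently learnable class closed under projection remains learnable in this sense. Our tables typically contain exponentially many faults, so these results do not apply. Faults confined to the decision boundary were considered in [7].

Our proof uses several known ideas. The ordered list of non-models and its invariant come from Angluin, Frazier and Pitt [3]. Putting unconfirmed points into the hypothesis, so that later counterexamples must be new, follows [5, 9]. Our convex program is of the kind used for planted cliques in [1, 12], and our reweighting of clauses is Clarkson's method [11].

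## 3. Exact Learning with an Informed Fallible Teacher

Let $V=\{1,\dots,n\}$. A *point* is a subset of $V$, read as the set of true variables. A Horn clause is written $B\to v$, where $B\subseteq V$ and $v\in V\cup\{\bot\}$. A point $y$ *covers* this clause if $B\subseteq y$, and *violates* it if also $v\notin y$. No point contains $\bot$. There are $(n+1)2^n\le 4^n$ Horn clauses. We will often use the following immediate fact.

**(F)** The intersection of a nonempty family of points violates a clause if and only if all members cover it and at least one violates it.

The target $\varphi$ is a set of at most $m$ Horn clauses, with $m,n\ge1$. A *model* is a point that violates none of them, and any other point is a *non-model*. An equivalence query proposes a Horn formula. The teacher either confirms that it is equivalent to $\varphi$ or returns a point on which the two differ.

A membership query at $y$ returns an entry $a(y)$ of a fixed table. The value $+1$ means "non-model", $-1$ means "model", and $0$ means "I don't know". The table is formed in three steps.

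1. Nature draws independent values $a_0(y)\in\{-1,0,1\}$ with $\mathbb E\,a_0(y)\ge\gamma>0$ for non-models and $\mathbb E\,a_0(y)\le0$ for models.
2. The teacher sees $a_0$ and may move any number of entries toward the truth. This gives $a_1$, with $a_1\ge a_0$ on non-models and $a_1\le a_0$ on models.
3. The teacher overwrites at most $\ell$ entries arbitrarily. This gives $a$.

When choosing counterexamples, the teacher knows $\varphi$, the whole table, and the learner's past coin tosses. It has unlimited computing power.

Omissions at rate $p$ correspond to $\gamma=1-p$, and errors at rate $\eta$ correspond to $\gamma=1-2\eta$. Step 2 also covers a teacher who must be truthful on a random $(1+\gamma)/2$ fraction of the points and answers the rest as it likes.

Define $\mu=\mathbb E\,a_0+(a_1-a_0)$. Then

$$\gamma\le\mu(y)\le3\ \text{ for non-models},\qquad \mu(y)\le 0\ \text{ for models}.\tag{1}$$

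## 4. Horn Learning by Sifting Streams (HLSS)

We first assume that $m$, $\ell$ and $\gamma$ are known. Let $c_0$ be a sufficiently large absolute constant, and set

$$\nu=\lceil c_0(mn+\ell)/\gamma\rceil,\qquad P=\nu^{51},\qquad k=\nu^{17},\qquad U=\nu^5(k+2)P,$$

$$D=(k+1)U^{13},\qquad G=\nu^3D,\qquad T=\nu^5(k+2)D.$$

All of these are polynomial in $\nu$. Note that $TP=UD$ and $T=\nu^2(k+2)G$.

The framework calls two subroutines, which are specified in Section 5.

- $\mathrm{Find}(u,Z)$ takes an integer $u$ and a multiset $Z$ of points. It returns a list of candidate clause bodies.
- $\mathrm{Generate}(S,\Gamma)$ takes a set $S$ of $k+1$ distinct points that satisfy a Horn formula $\Gamma$. It either rejects or returns at most $P$ points that satisfy $\Gamma$.

**Bundles.** The learner keeps families $\mathcal B_1,\dots,\mathcal B_{m+1}$ of at most $P$ points each, called *bundles*. Initially every bundle is $\{V\}$. A bundle plays the role of one entry in the list of [3]. Once replaced, it should contain a non-model, although the learner will not know which member this is.

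**Streams.** A *stream* is a sequence $Z_1,\dots,Z_T$ of *batches* of at most $P$ points each. Given the first $t-1$ batches, let

$$K_t=\{w\cap z:\ w\text{ is in some bundle},\ z\in Z_1\cup\dots\cup Z_{t-1}\}.$$

For a family $W$ of points, let $h(K_t,W)$ consist of all clauses $c\to v$ with $c\in K_t$ that no point of $W$ violates. We build streams in two ways.

- *The teacher's stream.* Let $W$ be the set of models received as counterexamples so far. Ask the equivalence query $h(K_t,W)$. If the counterexample violates this hypothesis, it is a model, so add it to $W$ and ask again. Otherwise it is a non-model $z$, and we set $Z_t=\{z\}$. Each model removes a clause, so a batch costs at most $(n+1)|K_t|+1$ queries.
- *The stream of a set $S$ of $k+1$ points.* Set $Z_t=\mathrm{Generate}(S,h(K_t,S))$ for $t=1,\dots,T$. We say that $S$ *survives* if none of these calls rejects.

**Sifting.** To *sift a stream at level $i$*, start with $J=\{1,\dots,T\}$. For $j=1,\dots,i-1$ in order, process each $w\in\mathcal B_j$ as follows.

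1. Let $Y$ be the set of distinct points $w\cap z$ with $z\in Z_t$ and $t\in J$. Such an index $t$ is said to *supply* the point $w\cap z$. If $Y$ is empty, then $w$ is finished.
2. Run $\mathrm{Find}(U,Y)$. For each listed $c$ and each $v$ such that at least $k+1$ members of $Y$ violate $c\to v$, choose a set $S$ of $k+1$ such members and try to build its stream.
3. If no such $S$ survives, then $w$ is finished. Otherwise accept one surviving $S$ as a *group of level $j$*, and store its stream. For each member of $S$, select one index in $J$ that supplies it. Call these indices the group's *suppliers*, delete them from $J$, and return to step 1.

Different groups have disjoint nonempty sets of suppliers, so at most $T$ groups are accepted.

**Algorithm 1 (HLSS).** Halt as soon as an equivalence query is confirmed. Until then, make up to $mn+1$ passes through the following steps.

1. Build the teacher's stream, make it the current stream, and set $i=m+2$.
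2. Sift the current stream at level $i$.
3. If at least $G$ groups were accepted, choose one uniformly at random. Make its stream current, set $i$ to its level, and return to step 2.
4. Otherwise, give up if $i=m+2$. If $i\le m+1$, replace $\mathcal B_i$ by a uniformly random batch of the current stream.

Step 3 always lowers $i$, so a pass sifts at most $m+2$ times.

The learner never has to decide whether a group really consists of non-models. A surviving group yields a stream of non-models in either case. If that stream rarely violates clauses covered by earlier bundles, it can refine its own bundle. If it violates them often, it produces groups at a lower level.

## 5. HLSS Subroutines with Theoretical Guarantees

We now give the two subroutines, each with the property of the table that it needs. We write $\|\cdot\|$ for the spectral norm and $\|\cdot\|_*$ for the nuclear norm. All proofs are in the Appendix.

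### 5.1. The Find Subroutine

For an integer $u\ge\nu$, set

$$H=u^{11},\qquad N=u^{13},\qquad M=2u^6,\qquad Q=\lceil48mH/\gamma\rceil.$$

Given points $s,z_1,\dots,z_N$, write $c_{ij}=s\cap z_i\cap z_j$. Call $(i,j)$ *usable* if the point $c_{ij}$ occurs for at most $M$ of the $N^2$ ordered pairs. For a function $f$ on points, let $A_s[f]$ be the symmetric matrix with entry $f(c_{ij})$ at usable pairs and $0$ elsewhere.

$\mathrm{Find}(u,Z)$ draws $z_1,\dots,z_N$ independently and uniformly from $Z$. All indices are initially *active*. To *examine* a point $s$, it records $s$ and all the $c_{ij}$, queries the $c_{ij}$, and considers the program

$$\max\ \langle X,A_s[a]\rangle\quad\text{subject to}\quad X_{ij}\ge0,\quad \sum_{i,j}X_{ij}\le1,\quad \|X\|_*\le 1/H,\tag{2}$$

where $X$ is supported on pairs of active indices. It computes a feasible $X_s$ whose value is within $\gamma/8$ of the optimum. This takes polynomial time by the ellipsoid method [15], since a nearly feasible solution becomes feasible after clipping negative entries and scaling. The point $s$ is *promising* if the value of $X_s$ is at least $\gamma/4$.

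The subroutine performs $Q$ trials of the following form, and then returns all recorded points.

1. Set $s=V$ and $R=\emptyset$, and examine $s$. If it is not promising, perform no further trials.
2. Examine $s\cap z_i$ for every active $i$ with $s\cap z_i\ne s$. If one of these is promising, replace $s$ by it, add its index to $R$, and repeat this step.
3. Draw $(i,j)$ with probability proportional to $(X_s)_{ij}$. Deactivate $R\cup\{i,j\}$.

**Guarantee.** We need the following property of the table.

**(R1)** For $u\in\{\nu,U\}$ and all points $s,z_1,\dots,z_N$, we have $\|A_s[a-\mu]\|\le\gamma H/8$.

**Theorem 5.1.** *Let $u\in\{\nu,U\}$. Then $\mathrm{Find}(u,Z)$ runs in polynomial time and lists at most $u^{51}$ points. Suppose that (R1) holds and that at least a $1/u$ fraction of $Z$ consists of non-models. With probability at least $1-e^{-u}$, there are a listed point $c$ and a clause $B\to v$ of $\varphi$ such that $B\subseteq c$ and at least a $u^{-13}$ fraction of $Z$ violates $c\to v$.*

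### 5.2. The Generate Subroutine

For a Horn formula $\Delta$ with at least $k$ satisfying points, let $E(\Delta)$ be the first $k$ of them in the lexicographic order of indicator vectors. We can compute $E(\Delta)$ in polynomial time by backtracking, because Horn satisfiability tells us which prefixes can be extended.

Set $\varepsilon=\nu^{-14}$ and $r=\nu^{15}$. Given $S$, let $\Gamma_0$ contain $\emptyset\to v$ for each $v\in\bigcap S$, and $\{v\}\to\bot$ for each $v\in V\setminus\bigcup S$. These at most $n$ clauses say that a point lies between $\bigcap S$ and $\bigcup S$.

$\mathrm{Generate}(S,\Gamma)$ gives each clause of $\Gamma$ weight $1$ and repeats the following steps $n/\varepsilon$ times.

1. Draw $r$ clauses of $\Gamma$ independently, with probabilities proportional to their weights. Draw none if $\Gamma$ is empty. Let $\Delta$ consist of these clauses and $\Gamma_0$. All of $S$ satisfies $\Delta$, so $E(\Delta)$ is defined.
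2. Query the points of $E(\Delta)$. Reject if the average answer is less than $\gamma/2$.
3. Multiply the weight of each $C\in\Gamma$ by $1+f(C)$, where $f(C)$ is the fraction of $E(\Delta)$ that violates $C$.

Let $Z$ be the multiset union of the sets $E(\Delta)$, and run $\mathrm{Find}(\nu,Z)$. For each listed $c$, use forward chaining to compute the least superset $c^+$ of $c$ that satisfies $\Gamma$, if there is one. Return those $c^+$ that are proper subsets of $\bigcup S$.

The teacher may have great influence over $S$ and $\Gamma$. However, the $k$ points queried in step 2 are determined by at most $r+n$ clauses, and $k$ is much larger than the length of this description.

**Guarantee.** We need one more property of the table.

**(R2)** For every Horn formula $\Delta$ with at most $r+n$ clauses and at least $k$ satisfying points, the average of $a-\mu$ over $E(\Delta)$ has absolute value at most $\gamma/4$.

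**Theorem 5.2.** *$\mathrm{Generate}(S,\Gamma)$ runs in polynomial time. Unless it rejects, it returns at most $P$ points, each of which satisfies $\Gamma$ and is a proper subset of $\bigcup S$. If (R1) and (R2) hold, then:*

*(a) it does not reject when all members of $S$ violate a common clause of $\varphi$;*

*(b) for every $S$, the probability that it returns a batch containing no non-model is at most $e^{-\nu/2}$.*

### 5.3. The Complete Learner

Both properties quantify over all inputs of the subroutines, so they do not depend on how counterexamples are chosen.

**Lemma 5.3.** *With probability at least $1-3e^{-\nu}$ over $a_0$, properties (R1) and (R2) hold for every table that the teacher can form from $a_0$.*

The complete learner runs Algorithm 1 afresh for $q=1,2,\dots$, with $q$, $q$ and $1/q$ in place of $m$, $\ell$ and $\gamma$.

**Theorem 5.4.** *For every Horn formula $\varphi$ with at most $m$ clauses and every teacher as in Section 3, the complete learner outputs a Horn formula equivalent to $\varphi$ in expected time $\mathrm{poly}(n,m,\ell,1/\gamma)$. With probability at least $1-\delta$, its time is $\mathrm{poly}(n,m,\ell,1/\gamma,\log(1/\delta))$. It is given only $n$, and all its equivalence queries are Horn formulas.*

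**Corollary 5.5.** *The same guarantee holds for monotone DNF formulas with at most $m$ terms, using monotone DNF hypotheses.*

By the standard simulation of equivalence queries with correctly labeled random examples [2], both classes are also PAC learnable with these membership queries. The input distribution is arbitrary and may depend on the table.

## 6. Conclusion

We showed that Horn formulas remain exactly learnable in polynomial time when a randomly fallible teacher knows its faults and exploits them. The on-line restriction is therefore unnecessary for this class and for monotone DNF. The result concerns polynomial-time learnability only. We did not optimize the exponents, which run into the thousands, and finding a practical algorithm remains open. We also assumed that every counterexample is correct.

## Appendix A. Proofs

The numerical inequalities below use $u\ge\nu\ge c_0(mn+\ell)/\gamma$ with $c_0$ large. We count a draw from an explicitly given rational distribution as one step.

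### A.1. Proof of Theorem 5.1

Each replacement shrinks $s$, so a trial examines at most $(n+1)(N+1)$ points. The list therefore has size at most $Q(n+1)(N+1)(N^2+1)\le u^{51}$, and the running time is polynomial.

We may assume two facts about the sample.

- It contains at least $N/(2u)=uH/2$ non-models. By a Chernoff bound, this fails with probability at most $e^{-N/(8u)}$.
- Every Horn clause violated by at least $u$ sample points is violated by at least a $1/N$ fraction of $Z$. This fails with probability at most $4^n\binom Nu N^{-u}\le4^n/u!$.

Sample points are counted with multiplicity. Call $c$ a *hit* if $\varphi$ has a clause $B\to v$ with $B\subseteq c$ such that at least $u$ sample points violate $c\to v$. It suffices to show that a hit is recorded.

Call a clause of $\varphi$ *heavy* if at least $H$ active sample points violate it, and *light* otherwise. A light clause stays light. By (R1) and the duality of the two norms, every $X$ feasible for (2) satisfies

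$$|\langle X,A_s[a]\rangle-\langle X,A_s[\mu]\rangle|\le\gamma/8.\tag{3}$$

*Claim 1. If $s$ covers a heavy clause and examining $s$ records no hit, then $s$ is promising.*

Let the clause be $B\to v$, and let $I$ be a set of $H$ active indices whose points violate it. By (F), each $c_{ij}$ with $i,j\in I$ violates $B\to v$. Since $c_{ij}$ is not a hit, it is contained in $z_l$ for fewer than $u$ indices $l\in I$. Hence each point occurs fewer than $u^2$ times in the block $I\times I$.

At most $N^2/M$ points occur more than $M$ times in the whole matrix. So the block has at most $u^2N^2/M=H^2/2$ unusable pairs.

The matrix $X=\mathbf 1_I\mathbf 1_I^\top/H^2$ is feasible, and (1) gives $\langle X,A_s[\mu]\rangle\ge\gamma/2$. By (3), the optimum of (2) is at least $3\gamma/8$. The computed value is thus at least $\gamma/4$, which proves the claim.

At most $(n+2)Q\le uH/4$ indices are ever deactivated. At least $uH/4\ge mH$ non-models remain active, so a heavy clause always exists. By Claim 1, the trials cannot stop early unless a hit has been recorded.

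*Claim 2. If no hit has been recorded when a trial reaches step 3, then $s$ covers no heavy clause.*

Suppose that $s$ covers a heavy clause. Since $s$ is not a hit and $H\ge u$, some active violator $z_i$ of this clause does not contain $s$. Then $s\cap z_i\ne s$, and $s\cap z_i$ covers the clause. By Claim 1 it is promising, so step 2 would not have ended. This proves the claim.

In step 3 the point $s$ is promising, so (3) gives $\langle X_s,A_s[\mu]\rangle\ge\gamma/8$. By (1), $X_s$ puts mass at least $\gamma/24$ on pairs for which $c_{ij}$ is a non-model. Its total mass is at most $1$, so such a pair is drawn with probability at least $\gamma/24$.

Suppose that such a pair is drawn and that no hit has been recorded. The point $c_{ij}$ is the intersection of the $z_l$ with $l\in R\cup\{i,j\}$. It violates a clause of $\varphi$, which $s$ covers and which is light by Claim 2. By (F), the trial deactivates a violator of this light clause. This can happen fewer than $H$ times for each clause, and so fewer than $mH$ times in total.

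For $1\le t\le Q$, let $\xi_t=1$ if trial $t$ draws a non-model or if a hit is recorded before that draw is due. Let $\xi_t=0$ otherwise. Given the past, $\xi_t=1$ with probability at least $\gamma/24$. Thus $\sum_t\xi_t$ stochastically dominates a binomial variable with mean at least $2mH$. If no hit is ever recorded, then $\sum_t\xi_t<mH$, which has probability at most $e^{-mH/4}$.

The three failure probabilities sum to at most $e^{-u}$. ∎

### A.2. Proof of Theorem 5.2

The running time and the form of the output follow from the construction and Theorem 5.1.

(a) Suppose that all of $S$ violates a clause $B\to v$ of $\varphi$. Then $B\subseteq\bigcap S$ and $v\notin\bigcup S$, so every point satisfying $\Gamma_0$ is a non-model. By (1) and (R2), every average in step 2 is at least $3\gamma/4$.

(b) Call an iteration *good* if every point satisfying $\Delta$ violates at most an $\varepsilon$ fraction of the current weight of $\Gamma$. By a union bound over points, an iteration fails to be good with probability at most $2^n(1-\varepsilon)^r\le2^ne^{-\nu}$. Assume that all iterations are good and that none rejects.

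A good iteration multiplies the total weight by at most $1+\varepsilon$. The final total is therefore at most $4^ne^n<2^{4n}$. Since $1+f\ge2^f$ on $[0,1]$, the values $f(C)$ of any one clause sum to less than $4n$ over the $n/\varepsilon$ iterations. Hence

$$\text{each clause of }\Gamma\text{ is violated by less than a }4\varepsilon\text{ fraction of }Z.\tag{4}$$

Since no iteration rejects, (R2) shows that $\mu$ averages at least $\gamma/4$ over $Z$. By (1), at least a $\gamma/12\ge1/\nu$ fraction of $Z$ consists of non-models. Except with probability $e^{-\nu}$, Theorem 5.1 gives a listed $c$ and a clause $B\to v$ of $\varphi$ such that $B\subseteq c$ and at least a $\nu^{-13}$ fraction of $Z$ violates $c\to v$.

Forward chaining from $c$ uses at most $n+1$ clauses of $\Gamma$: at most $n$ that add a variable, and possibly one that derives $\bot$. We have $4\varepsilon(n+1)<\nu^{-13}$. By (4), some $z\in Z$ violates $c\to v$ and satisfies all the clauses used. By induction along the derivation, $z$ contains every derived variable and $\bot$ is not derived. So $c^+$ exists, and

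$$B\subseteq c\subseteq c^+\subseteq z,\qquad v\notin z.$$

Thus $c^+$ is a non-model.

Each $\Delta$ has at least $k+1$ satisfying points, all contained in $\bigcup S$. The point $\bigcup S$ comes last in lexicographic order among its subsets, so it is not in $E(\Delta)$. Hence $z$ is a proper subset of $\bigcup S$, and $c^+$ is returned.

The total failure probability is at most $(n/\varepsilon)2^ne^{-\nu}+e^{-\nu}\le e^{-\nu/2}$. ∎

### A.3. Proof of Lemma 5.3

Write $a-\mu=\xi+\zeta$, where $\xi=a_0-\mathbb E\,a_0$ and $\zeta=a-a_1$. The values $\xi(y)$ are independent and centered, and each lies in an interval of length $2$. The function $\zeta$ has at most $\ell$ nonzero values, each of magnitude at most $2$.

For (R1), fix $u$, the points $s,z_1,\dots,z_N$, and a unit vector $x\in\mathbb R^N$. Then

$$x^\top A_s[\xi]x=\sum_c b_c\,\xi(c),\qquad b_c=\sum_{(i,j)\text{ usable},\ c_{ij}=c}x_ix_j.$$

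Each $b_c$ has at most $M$ terms. By Cauchy–Schwarz, $\sum_cb_c^2\le M\sum_{i,j}x_i^2x_j^2=M$. With $\tau=\sqrt{MuN}$, Hoeffding's inequality gives

$$\Pr\big[|x^\top A_s[\xi]x|>\tau\big]\le2e^{-uN/2}.$$

The unit sphere has a $1/4$-net of size at most $9^N$, and the norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on this net [17, Lemmas 5.2 and 5.4]. We take a union bound over the net and over the points. Except with probability

$$2\cdot9^N\,2^{n(N+1)}e^{-uN/2}\le e^{-\nu},$$

we have $\|A_s[\xi]\|\le2\tau$ for all $s,z_1,\dots,z_N$.

The matrix $A_s[\zeta]$ has at most $\ell M$ nonzero entries, so its Frobenius norm is at most $2\sqrt{\ell M}\le\tau$. Therefore

$$\|A_s[a-\mu]\|\le3\tau=3\sqrt2\,u^{10}\le\gamma H/8.$$

There are two values of $u$, so (R1) fails with probability at most $2e^{-\nu}$.

For (R2), there are at most $(4^n+1)^{r+n}\le e^{4nr}$ formulas $\Delta$. Each $E(\Delta)$ consists of $k$ distinct points. By Hoeffding's inequality, the average of $\xi$ over it exceeds $\gamma/8$ in magnitude with probability at most $2e^{-k\gamma^2/128}$. Since $k\gamma^2=r(\nu\gamma)^2\ge c_0^2n^2r$, the union bound is at most $e^{-\nu}$. Finally, $\zeta$ changes any such average by at most $2\ell/k\le\gamma/8$. ∎

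### A.4. Proof of Theorem 5.4

Whatever answers it receives, Algorithm 1 takes at most $\nu^{c_1}$ steps for an absolute constant $c_1$. Fix a table satisfying (R1) and (R2), and any strategy of the teacher. We first show that Algorithm 1 succeeds with probability at least $1/2$.

Each subroutine call uses fresh coins. The probability that some call meets the exceptional event of Theorem 5.1 or Theorem 5.2(b) is at most $\nu^{c_1}e^{-\nu/2}\le1/4$. We analyze the run for as long as no such event has occurred.

**The invariant.** Let $\mathcal C_i$ be the set of clauses of $\varphi$ covered by some member of $\mathcal B_1\cup\dots\cup\mathcal B_{i-1}$. Call a point *$i$-clean* if it violates no clause of $\mathcal C_i$. We maintain the following.

**(I)** Every bundle $\mathcal B_i$ that has been replaced contains a non-model, and all its members are $i$-clean.

A replacement for $\mathcal B_i$ is a batch from the stream of a group $S$ of level $i$. Here $\bigcup S\subseteq w$ for some $w\in\mathcal B_i$, so the new members are proper subsets of $w$. It follows that each bundle is replaced at most $n$ times. It also follows that the sets $\mathcal C_j$ only shrink, so clean points stay clean.

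Under (I), choose for each replaced bundle a clause of $\varphi$ that one of its members violates. These clauses are distinct, because the clause chosen for $\mathcal B_j$ lies in $\mathcal C_i$ for every $i>j$. So at most $m$ bundles are ever replaced, and there are at most $mn$ replacements. Some bundle still equals $\{V\}$, which gives $\mathcal C_{m+2}=\varphi$.

**Valid streams.** Call a stream *valid at level $i$* if it has two properties.

- (S1) Every batch contains a non-model.
- (S2) If $z\in Z_t$ violates $C\in\mathcal C_i$ and $w$ is a bundle member covering $C$, then $w\cap z\notin K_t$.

Property (S2) holds whenever each $Z_t$ satisfies $h(K_t,W)$ for a family $W$ of $i$-clean points. To see this, write $C$ as $B\to v$. Since $B\subseteq w\cap z$, no point of $W$ violates $(w\cap z)\to v$. If $w\cap z$ were in $K_t$, this clause would belong to $h(K_t,W)$, yet $z$ violates it.

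Hence the teacher's stream is valid at level $m+2$. By Theorem 5.2, the stream of a group whose members are $j$-clean is valid at level $j$.

**One sift.** Suppose that (I) holds and that we sift a stream that is valid at level $i$.

When a point $w$ is finished, its set $Y$ contains fewer than $D$ non-models. Otherwise, since $|Y|\le TP=UD$, they would form at least a $1/U$ fraction of $Y$. Theorem 5.1 would then give a listed $c$ and a clause $B\to v$ of $\varphi$, with $B\subseteq c$, such that at least $DU^{-13}=k+1$ members of $Y$ violate $c\to v$. Any $k+1$ of these all violate $B\to v$, so they survive by Theorem 5.2(a). Then $w$ would not be finished.

For $C\in\mathcal C_i$, let $w_C$ be the first processed point that covers $C$. Call $t$ a *stray for $C$* if $Z_t$ contains a violator of $C$ and $t$ is still in $J$ when $w_C$ is finished.

Choose a violator $z\in Z_t$ for each stray $t$ for $C$. By (F), $w_C\cap z$ is a non-model, and it lies in the final set $Y$ of $w_C$. Different strays give different points: the point from the earlier one lies in $K_t$ for the later index $t$, and the point from the later one does not, by (S2). So each clause has fewer than $D$ strays, and there are fewer than $\nu D$ strays in all.

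*Case 1: at least $G$ groups are accepted.* Their sets of suppliers are disjoint. The chosen group therefore has a stray among its suppliers with probability at most $\nu D/G=\nu^{-2}$.

Suppose that it has none, and let $j$ be its level. We claim that its members are $j$-clean. Write a member as $w\cap z$, where $w\in\mathcal B_j$ and $z\in Z_t$ for a supplier $t$. Suppose that it violates some $C\in\mathcal C_j$.

If $\mathcal B_j$ has never been replaced, then $w=V$, so $z$ violates $C$. Otherwise $w$ is $j$-clean by (I), and $z$ violates $C$ by (F). The point $w_C$ belongs to a bundle before $\mathcal B_j$, so $t$ was still in $J$ when $w_C$ was finished. This makes $t$ a stray, a contradiction.

The new current stream is thus valid at level $j$.

*Case 2: fewer than $G$ groups are accepted.* If $Z_t$ contains a point that is not $i$-clean, then $t$ is a supplier or a stray. The number of such indices is at most

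$$(k+1)G+\nu D\le(k+2)G=T/\nu^2.$$

This is impossible for $i=m+2$, since $\mathcal C_{m+2}=\varphi$ and every batch contains a non-model. So the algorithm does not give up. Except with probability $\nu^{-2}$, the chosen batch consists of $i$-clean points. It contains a non-model by (S1), so the replacement preserves (I).

**Success of one run.** There are at most $(m+2)(mn+1)\le\nu^2/4$ sifts. With probability at least $1/2$, no subroutine meets its exceptional event and no choice in Case 1 or Case 2 goes wrong. In that event, every completed pass makes a replacement that preserves (I). At most $mn$ such replacements are possible, so the algorithm cannot complete all $mn+1$ passes. It must halt with a confirmed equivalence query.

**Unknown parameters.** Let $q_0=\max\{m,\ell,\lceil1/\gamma\rceil\}$. For $q\ge q_0$, the parameters of run $q$ are valid bounds, and its value of $\nu$ is at least $q$. By Lemma 5.3, its versions of (R1) and (R2) fail with probability at most $3e^{-q}$. When they hold, the run succeeds with probability at least $1/2$, conditionally on the table and on all earlier runs.

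For $q\ge q_0$, the probability that runs $q,\dots,2q$ all fail is therefore at most

$$\sum_{j\ge q}3e^{-j}+2^{-q}\le6\cdot2^{-q}.$$

Run $q$ takes time $\mathrm{poly}(n,q)$, and both time bounds follow. The output is always correct, because the learner halts only on a confirmed equivalence query. ∎

### A.5. Proof of Corollary 5.5

The negation of a monotone DNF formula with $m$ terms is a Horn formula with $m$ clauses, all with head $\bot$. Run the learner on this negation. In the teacher's stream, keep only the clauses of $h(K_t,W)$ that have head $\bot$. The proof of (S2) uses only clauses whose head is that of a target clause, so the analysis is unchanged. Every hypothesis is now the negation of a monotone DNF formula. ∎
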